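\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\spec}{sp}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{Logarithmically Many Arcs Remove the Damping Threshold of Cyclic Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider second-order agents with velocity damping $\gamma$ on a directed $n$-cycle with additional arcs, all of unit weight. For the cycle alone, the damping needed for consensus tends to $\sqrt2$. Parsegov and Chebotarev lowered it to $\sqrt{6/7}$ by adding $n/2$ reverse arcs. We show that if the new arcs may join arbitrary vertices, then for every $n>1024$ fewer than $94\log_2 n$ of them make the Laplacian spectrum equal to $\{0,1,2\}$. Asymptotic consensus then holds for every $\gamma>0$, and each agent still observes at most two others. The logarithmic order is optimal: for fixed $c<1/2$, every strongly connected unweighted digraph with at most $n+c\log_2 n$ arcs requires damping at least $\sqrt2-o(1)$.
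\end{abstract}

\section{Introduction}
A network of identical linear agents reaches consensus when the nonzero Laplacian eigenvalues of its interaction digraph fall into a region determined by a single agent \cite{PT,HTI}. For second-order agents with friction, this region is bounded by a parabola that narrows as the damping coefficient $\gamma$ decreases. Non-real eigenvalues therefore impose a threshold on $\gamma$, and a designer can lower it by supplying the agents with more links.

The basic example is cyclic pursuit \cite{MBF}, where the digraph is a directed cycle on $n$ vertices and the threshold tends to $\sqrt2$. Parsegov and Chebotarev \cite{PC} pointed out that arcs can be added to the cycle in order to reduce the damping. They proved that after every second reverse arc is added, the spectrum lies on Cassini ovals and any $\gamma>\sqrt{6/7}$ suffices. This takes $n/2$ arcs. Other periodic patterns of reverse arcs, which also take linearly many arcs, are treated in \cite{PCSI}.

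The threshold vanishes exactly when the spectrum is real. Agaev and Chebotarev \cite{AC} showed that at least $n-2$ reverse arcs are needed for this. The sufficient conditions for a real spectrum in \cite[Theorem~1]{Yu} cover a strongly connected digraph on $n\ge3$ vertices only if it is undirected, and so has at least $2n-2$ arcs. Sparse digraphs with integer spectra arise in optimal synchronization \cite{NM,LUL}, but strong connectivity is not required there. A few long-range links are known to improve the mixing rate of a directed cycle \cite{GH}. Cycles with chords have also been used to produce non-real eigenvalues in prescribed locations \cite{Ch,MOB}.

Here we determine, up to a constant factor, how many arcs are needed to lower the threshold. The agents and the unit weights are those of \cite{PC}, but an added arc may join any two vertices. For $n>1024$, we add fewer than $94\log_2n$ arcs, at most one per agent, and bring the threshold down to zero. We also prove that $(\frac12-o(1))\log_2n$ arcs are necessary to bring it to any fixed value below $\sqrt2$. Thus a slight reduction of the threshold and its complete removal cost the same order of arcs. To our knowledge, no strongly connected unweighted digraphs with $n+o(n)$ arcs and a real Laplacian spectrum were known before.

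Sections II and III contain the notation, the problem and the cited facts. The construction and the lower bound are proved in Section~IV and evaluated for several network sizes in Section~V.

\section{Notations}
\begin{itemize}
\item $j$ is the imaginary unit, and $i\in p:q$ means that $i$ is an integer with $p\le i\le q$;
\item $t^+=\max(t,0)$ and $\ln^+t=(\ln t)^+$;
\item $d_v$ is the outdegree of a vertex $v$;
\item $v\to u$ means that exactly one arc leaves $v$ and that it ends at $u$;
\item $v\to(u,u')$ means that exactly two arcs leave $v$ and that they end at $u$ and $u'$. They are parallel if $u=u'$.
\end{itemize}

\section{Preliminaries and Problem Statement}
Let $\cG$ be a simple digraph (no loops, no parallel arcs) on $n\ge2$ vertices. An arc $(v,u)$ means that agent $v$ observes agent $u$. The positions of the agents obey
\begin{equation}\label{eq:sys}
\ddot x_v+\gamma\dot x_v=\sum_{(v,u)}(x_u-x_v),\qquad \gamma>0,
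\end{equation}
where the sum is over the arcs leaving $v$. The system \emph{reaches consensus} if $x_u-x_v$ and $\dot x_u-\dot x_v$ tend to zero for all $u,v$ and all initial states.

Let $k(n,\gamma)$ be the least number of arcs whose addition to the directed $n$-cycle gives a simple digraph on which \eqref{eq:sys} reaches consensus. By \cite{PC}, $k(n,\gamma)=0$ for $\gamma>\sqrt2$, and $k(n,\gamma)\le n/2$ for $\gamma>\sqrt{6/7}$ and even $n\ge6$. Our aim is to find the order of growth of $k(n,\gamma)$ for each fixed $\gamma\in(0,\sqrt2)$.

\subsection{Graph Theory}
Auxiliary digraphs may have parallel arcs, but never loops; we call them multidigraphs. The Laplacian matrix $\cL$ has diagonal entries $d_v$, and its $(v,u)$ entry for $u\ne v$ is minus the number of arcs from $v$ to $u$. We write $\spec\cG$ for the set of its eigenvalues. The equation $\cL\xi=\lambda\xi$ reads
\begin{equation}\label{eq:eig}
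(d_v-\lambda)\,\xi(v)=\sum_{(v,u)}\xi(u)\quad\text{for all }v.
\end{equation}

\begin{lemma}[matrix-tree theorem; see \cite{CA}]\label{lem:tree}
The minor of $\cL$ obtained by deleting row and column $v$ equals the number of spanning trees converging to $v$.
\end{lemma}

If $\cG$ is strongly connected, each of these minors is at least one, so zero is a simple eigenvalue. The other eigenvalues have positive real parts by Gershgorin's theorem.

\subsection{Consensus Region}
\begin{lemma}[\cite{PT,HTI}; see also \cite{PC}]\label{lem:region}
Let $\cG$ be strongly connected. System \eqref{eq:sys} reaches consensus if and only if, for every nonzero $\lambda\in\spec\cG$, both roots of $\mu^2+\gamma\mu+\lambda$ have negative real parts. Equivalently, $(\im\lambda)^2<\gamma^2\re\lambda$ for all such $\lambda$.
\end{lemma}

Hence consensus holds exactly when $\gamma$ exceeds the \emph{threshold}
\[
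\gamma_*(\cG)=\max_{0\ne\lambda\in\spec\cG}\frac{|\im\lambda|}{\sqrt{\re\lambda}} .
\]

\subsection{Polynomials on the Unit Circle}
\begin{lemma}[see \cite{BE}]\label{lem:classic}
Let $R(w)=\prod_{i=1}^D(w-w_i)$.

(a) Bernstein's inequality: $|R'(1)|\le D\max_{|w|=1}|R(w)|$.

(b) Jensen's formula: the mean of $\ln|R|$ over the circle $|w|=\tau>0$ equals $\sum_i\ln\max(\tau,|w_i|)$.
\end{lemma}

\section{Main Results}
We first build a multidigraph with spectrum in $\{0,1,2\}$ in which only logarithmically many vertices have outdegree two. We then turn it into a Hamiltonian digraph of prescribed order, and finally prove the lower bound.

\subsection{A Multidigraph with Three Eigenvalues}
We use two operations, each of which attaches new vertices to existing ones.
\begin{itemize}
\item Given $u$ and $\ell\ge1$, add a path $v_\ell\to\dots\to v_1\to u$ with $\ell$ new vertices. Denote $v_\ell$ by $u[\ell]$.
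\item Given $u$ and $v$, possibly equal, add two new vertices $\sigma\to(\sigma',f)$ and $\sigma'\to(u,v)$, where $f$ is the fixed vertex defined below. Denote $\sigma$ by $u\oplus v$.
\end{itemize}

\begin{definition}\label{def:H}
Let $r\ge2$, $N=2^r$ and $m=6r-4$. The multidigraph $\cH_r$ is built in four steps.

1) Take vertices $h,y_0,\dots,y_m,f,f'$ with
\begin{gather*}
h\to y_0,\quad y_0\to y_1,\quad f\to(f',y_0),\quad f'\to y_2,\\
y_i\to(y_{i+1},y_0),\qquad i\in1:m-1.
\end{gather*}

2) Put $b_0=y_{2r}$ and $c_1=y_m$, and add
\begin{align*}
b_{i+1}&=b_i\oplus b_i, && i\in0:r-1,\\
c_{i+1}&=(c_i\oplus c_i)\oplus y_{6r-3i-2}, && i\in1:2r-1.
\end{align*}

3) Put $p_r=b_r$ and $q_r=h$. For $i=r-1,\dots,0$, add
\begin{gather*}
\alpha_i\to(p_{i+1},p_{i+1}),\qquad \beta_i\to(p_{i+1},q_{i+1}),\\
p_i\to(\alpha_i,\beta_i[2^i]),
\end{gather*}
and, if $i\ge1$, also
\[
\theta_i\to(q_{i+1},q_{i+1}),\qquad q_i\to(\beta_i,\theta_i[2^i]).
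\]

4) Add $g\to(p_0[1],c_{2r})$ and set $y_m\to(g,f)$.
\end{definition}

All outdegrees in $\cH_r$ are one or two, and there are no loops. For large $r$, almost all vertices lie on the paths of step~3. Such a path enters the eigenvalue equations as a power of one variable, as in the polynomial matrices used to realize nonzero spectra of nonnegative matrices \cite{KOR}. The chain $b_i$ is chosen so that all these powers cancel, and the chain $c_i$ cancels the factor that remains.

\begin{lemma}\label{lem:H}
$\spec\cH_r\subseteq\{0,1,2\}$.
\end{lemma}
\begin{proof}
Let $\xi$ satisfy \eqref{eq:eig} with $\lambda\notin\{0,1,2\}$. We show that $\xi=0$. Put
\[
s=-\lambda,\qquad a=2+s,\qquad z=\frac1{1+s},\qquad \varphi=\frac2a .
\]
Say that a vertex $v$ \emph{has value} $\rho$ if $\xi(v)=(1+s\rho)\xi(h)$. By \eqref{eq:eig}, $\xi(u[\ell])=z^\ell\xi(u)$. Also, if $u$ and $v$ have values $\rho$ and $\rho'$, then a vertex whose two arcs end at $u$ and $v$ has value
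\begin{equation}\label{eq:two}
(\rho+\rho'-1)/a .
\end{equation}
We follow the steps of Definition~\ref{def:H}. The equation at $y_m$ is used only in the last one.

\emph{Step 1.} The equations at $h$ and $y_0$ give $\xi(y_0)=(1+s)\xi(h)$ and $\xi(y_1)=(1+s)^2\xi(h)=(1+sa)\xi(h)$. For $i\in1:m-1$, the equation at $y_i$ is $\xi(y_{i+1})=a\xi(y_i)-\xi(y_0)$. By induction,
\begin{equation}\label{eq:y}
y_i\text{ has value }a^i,\qquad i\in0:m .
\end{equation}
Since $1+sa^2=(1+s)(1+s(a+1))$, the vertex $f'$ has value $a+1$. By \eqref{eq:two}, $f$ has value $1+1/a$. Applying \eqref{eq:two} twice, we find that
\begin{equation}\label{eq:plus}
u\oplus v\text{ has value }(\rho+\rho')/a^2 .
\end{equation}

\emph{Step 2.} By \eqref{eq:y} and \eqref{eq:plus}, $b_i$ has value $2^ia^{2r-2i}$. In particular, $b_r$ has value $N$.

Next, $c_i$ has value $a^{6r-3i}(1-\varphi^i)/s$. For $i=1$ this follows from \eqref{eq:y}, because $(1-\varphi)/s=1/a$. If it holds for $c_i$, then $c_{i+1}$ has value
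\begin{multline*}
2a^{6r-3i-4}\,\frac{1-\varphi^i}{s}+a^{6r-3i-4}\\
=a^{6r-3i-3}\,\frac{\varphi(1-\varphi^i)+1-\varphi}{s},
\end{multline*}
as required. In particular, $c_{2r}$ has value $(1-\varphi^{2r})/s$.

\emph{Step 3.} With $M=2^i$, the equations at the vertices of this step give
\begin{align*}
a^2\xi(p_i)&=(2+z^{M})\,\xi(p_{i+1})+z^{M}\xi(q_{i+1}),\\
a^2\xi(q_i)&=\xi(p_{i+1})+(1+2z^{M})\,\xi(q_{i+1}),
\end{align*}
the second one for $i\ge1$. We claim that for $i\in1:r$,
\begin{equation}\label{eq:interp}
a^{2i}\xi(p_0)=\sum_{t=0}^{2^i-1}z^t\bigl[(2^i-t)\,\xi(p_i)+t\,\xi(q_i)\bigr].
\end{equation}
For $i=1$ this is the relation for $\xi(p_0)$ above. To pass from $i$ to $i+1$, multiply \eqref{eq:interp} by $a^2$. The term with index $t$ becomes
\begin{multline*}
z^t\bigl[(2M-t)\,\xi(p_{i+1})+t\,\xi(q_{i+1})\bigr]\\
+z^{M+t}\bigl[(M-t)\,\xi(p_{i+1})+(M+t)\,\xi(q_{i+1})\bigr].
\end{multline*}
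These are the terms with indices $t$ and $M+t$ of the next sum, which proves the claim.

Now take $i=r$ and substitute $\xi(p_r)=(1+Ns)\xi(h)$ and $\xi(q_r)=\xi(h)$:
\[
a^{2r}\xi(p_0)=N\xi(h)\sum_{t=0}^{N-1}z^t\bigl[1+(N-t)s\bigr].
\]
Since $s=1/z-1$, the summand equals
\[
(N-t)z^{t-1}-(N-t-1)z^t,
\]
and the sum telescopes to $N/z$. Hence $\xi(p_0[1])=z\xi(p_0)=\varphi^{2r}\xi(h)$. That is, $p_0[1]$ has value $(\varphi^{2r}-1)/s$.

\emph{Step 4.} The vertices $y_m$ and $g$ have the outgoing arcs of $\sigma$ and $\sigma'$ in $p_0[1]\oplus c_{2r}$. The values of $p_0[1]$ and $c_{2r}$ sum to zero, so \eqref{eq:plus} gives $\xi(y_m)=\xi(h)$. Comparison with \eqref{eq:y} yields $sa^m\xi(h)=0$, so $\xi(h)=0$. Then $\xi(y_i)=0$ for all $i$ by \eqref{eq:y}, and $\xi(f')=\xi(f)=0$. Every vertex added in steps 2--4 can be listed after the ends of its outgoing arcs, so \eqref{eq:eig} gives $\xi=0$.
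\end{proof}

\subsection{From a Closed Walk to a Hamiltonian Cycle}
A closed walk of length $n$ is regarded as a cyclic sequence of $n$ arcs, so it makes $n$ visits to vertices. Call it \emph{admissible} if
\begin{itemize}
\item[(i)] it visits every vertex;
\item[(ii)] it traverses both arcs of every parallel pair;
\item[(iii)] it traverses some arc exactly once.
\end{itemize}
The next proof iterates the partial line digraph operation of Fiol and Llad\'o \cite{FL}, a form of the state splitting used in symbolic dynamics \cite{LM}.

\begin{lemma}\label{lem:unfold}
Let $\cH$ be a multidigraph with outdegrees in $\{1,2\}$. Suppose that it has an admissible walk $W$ of length $n$ with exactly $k$ visits to vertices of outdegree two. Then there is a simple Hamiltonian digraph $\cG$ with $k$ vertices of outdegree two and $n-k$ vertices of outdegree one, and no others, such that $\spec\cG\subseteq\spec\cH\cup\{1,2\}$.
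\end{lemma}
\begin{proof}
Let $U$ be the set of arcs traversed by $W$. By (i), to each arc $e$ of $\cH$ we can assign an arc $\pi(e)\in U$ with the same end vertex, taking $\pi(e)=e$ for $e\in U$. Define a digraph $\cH'$ with vertex set $U$ as follows. If $e\in U$ ends at $v$, then for each arc $e'$ leaving $v$, draw an arc from $e$ to $\pi(e')$. Thus $e$ has outdegree $d_v$.

There are no loops in $\cH'$, since $\pi(e')$ does not end at $v$. Two arcs leaving $v$ either have different ends or, by (ii), both belong to $U$. In both cases their images under $\pi$ differ, so $\cH'$ is simple.

The successive arcs of $W$ are the vertices of a closed walk $W'$ in $\cH'$, with the same $n$ and $k$. It satisfies (i), and (ii) is vacuous. An arc traversed once by $W$ is a vertex visited once by $W'$, which gives (iii).

Let $\xi'$ be an eigenvector for $\cH'$ with eigenvalue $\lambda\notin\{1,2\}$. If $e\in U$ ends at $v$, then
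\[
\xi'(e)=\frac{1}{d_v-\lambda}\sum_{e'\text{ leaving }v}\xi'(\pi(e')).
\]
The right-hand side depends only on $v$; call it $\xi(v)$. Then $\xi\ne0$. Since $\pi$ preserves end vertices, $\xi$ satisfies \eqref{eq:eig} on $\cH$. Hence $\spec\cH'\subseteq\spec\cH\cup\{1,2\}$.

Repeat the operation. The number of vertices never decreases and never exceeds $n$. We therefore arrive at a simple digraph $\cG$ in which the number of distinct traversed arcs equals the number of vertices. Exactly one traversed arc then enters and exactly one leaves each vertex. As these arcs belong to one closed walk, they form a Hamiltonian cycle. By (iii), the walk goes around it once. Thus $\cG$ has $n$ vertices, $k$ of which have outdegree two.
\end{proof}

\begin{lemma}\label{lem:walk}
Let $n_r=3\cdot2^r+94r-17$. For each $T\in0:4(2^r-1)$, the multidigraph $\cH_r$ has an admissible walk of length $n_r+T$ with exactly $94r-28$ visits to vertices of outdegree two.
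\end{lemma}
\begin{proof}
Consider the following closed walks from $y_m$. Each of $\mathsf P_t$, $\mathsf Q$ and $\mathsf F$ ends by running through consecutive vertices $y_i$ up to $y_m$.
\begin{itemize}
\item $\mathsf P_t$, for $t\in0:N-1$, passes through $g,p_0[1],p_0$. It goes from $p_i$ to $p_{i+1}$ via $\alpha_i$ if the binary digit of $t$ at $2^i$ is zero, and via $\beta_i[2^i],\dots,\beta_i$ otherwise. From $p_r=b_r$ it descends to $b_0=y_{2r}$, using two arcs per index.
\item $\mathsf Q$ passes through $g,p_0[1],p_0,\beta_0[1],\beta_0,q_1$. It goes from $q_i$ to $q_{i+1}$ via $\theta_i[2^i],\dots,\theta_i$, and from $q_r=h$ to $y_0$.
\item $\mathsf C$ passes through $g,c_{2r}$ and descends to $c_1=y_m$, using four arcs per index.
\item $\mathsf F$ passes through $f,f',y_2$.
\end{itemize}
Their lengths are
\begin{align*}
|\mathsf P_t|&=3+(2r+t)+2r+(m-2r)=8r-1+t,\\
|\mathsf Q|&=3+(2r+N-1)+1+m=8r+N-1,\\
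|\mathsf C|&=2+4(2r-1)=8r-2,\\
|\mathsf F|&=3+(m-2)=6r-3 .
\end{align*}
They make $t+1$, $N+2$, $0$ and $1$ visits, respectively, to vertices of outdegree one. So they make $8r-2$, $8r-3$, $8r-2$ and $6r-4$ visits to vertices of outdegree two.

Write $T=t_1+t_2+t_3+t_4$ with $t_i\in0:N-1$ and concatenate
\[
\mathsf P_0,\ \mathsf P_0,\ \mathsf Q,\ \mathsf Q,\ \mathsf C,\ \mathsf C,\ \mathsf F,\ \mathsf P_{N-1},\ \mathsf P_{t_1},\dots,\mathsf P_{t_4}.
\]
The resulting walk visits every vertex. Parallel pairs occur only at $\alpha_i$, at $\theta_i$, and inside $b_i\oplus b_i$ and $c_i\oplus c_i$. Each of them thus lies on $\mathsf P_0$, $\mathsf Q$ or $\mathsf C$, and we let the two copies of these walks use different arcs of each pair. The arc $(f,f')$ is traversed once. Hence the walk is admissible. Summation gives the length $3N+94r-17+T$ and $94r-28$ visits to vertices of outdegree two.
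\end{proof}

\begin{theorem}\label{th:upper}
For every $n>1024$, one can add $k<94\log_2n$ arcs to the directed $n$-cycle, at most one leaving each vertex, so that the resulting digraph is simple and
\begin{equation}\label{eq:charpoly}
\det(\lambda I-\cL)=\lambda(\lambda-1)^{n-k-2}(\lambda-2)^{k+1}.
\end{equation}
On this digraph, system \eqref{eq:sys} reaches consensus for all $\gamma>0$.
\end{theorem}
\begin{proof}
Since $n_7=1025$, there is an $r\ge7$ with $n_r\le n<n_{r+1}$. Then
\[
0\le n-n_r\le3\cdot2^r+93\le4(2^r-1).
\]
Lemmas \ref{lem:H}--\ref{lem:walk} give a simple Hamiltonian digraph on $n$ vertices with outdegrees at most two, spectrum in $\{0,1,2\}$ and $n+k$ arcs, where $k=94r-28<94\log_2n$. Zero is a simple eigenvalue and the trace of $\cL$ is $n+k$, which determines the multiplicities in \eqref{eq:charpoly}. Consensus follows from Lemma~\ref{lem:region}.
\end{proof}

\begin{remark}
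For $0<\gamma\le2$ and $\lambda\in\{1,2\}$, both roots of $\mu^2+\gamma\mu+\lambda$ have real part $-\gamma/2$. The asymptotic decay exponent of the disagreement is therefore $\gamma/2$ for every $n>1024$. No digraph has a larger one, because the two roots always sum to $-\gamma$.
\end{remark}

\subsection{The Lower Bound}
Theorem~\ref{th:upper} shows that a few arcs can move almost all eigenvalues to the point $1$. We now prove that with fewer arcs many eigenvalues differ from $1$, and that they come close to every point of the circle $|\lambda-1|=1$.

\begin{lemma}\label{lem:degree}
Let $\cG$ be a strongly connected simple digraph with $n\ge2$ vertices and at most $n+k$ arcs, where $k\ge1$. Write
\[
\chi(w)=\det\bigl((w-1)I+\cL\bigr)=w^{n-D}R(w),\qquad R(0)\ne0 .
\]
Then $|R(w)|\le4^k$ for $|w|=1$, and $D\ge n/4^k$.
\end{lemma}
\begin{proof}
Let $|w|=1$, and let $B$ be the set of vertices of outdegree at least two. If $B$ is empty, then $\cG$ is a cycle and $|\chi(w)|=|w^n-1|\le2$.

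Otherwise, by strong connectivity, every cycle meets $B$. After reordering, the principal block of $(w-1)I+\cL$ on the vertices outside $B$ is triangular with diagonal entries $w$. Its determinant has modulus one. Its Schur complement is indexed by $B$, and row $v$ of the complement is formed as follows. The diagonal receives $w+d_v-1$. Each arc leaving $v$ continues uniquely through $\ell\ge0$ vertices outside $B$ to a vertex $u\in B$, and contributes $-w^{-\ell}$ to column $u$. The moduli of the entries of this row sum to at most $2d_v$. Therefore
\[
|R(w)|=|\chi(w)|\le\prod_{v\in B}2d_v\le\prod_{v\in B}4^{d_v-1}\le4^k .
\]

Further, $\chi(1)=0$, so $R'(1)=\chi'(1)$. This is the sum of the principal minors of $\cL$ of order $n-1$, which is at least $n$ by Lemma~\ref{lem:tree}. Bernstein's inequality gives $n\le D\,4^k$.
\end{proof}

The next lemma is a version of the principle of Erd\H{o}s and Tur\'an \cite{ET} that such polynomials have zeros all along the unit circle. We prove it in the form needed here.

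\begin{lemma}\label{lem:disc}
Let $R$ be a monic polynomial of degree $D$ with $|R(0)|\ge1$ and $|R(w)|\le4^k$ for $|w|=1$. Suppose that $R$ has no zeros in a disc $\Delta=\{w:|w-w_0|<\delta\}$, where $|w_0|=1$ and $0<\delta\le1$. Then $D\delta^2\le12\pi k$.
\end{lemma}
\begin{proof}
Put $K=k\ln4$ and
\[
F(w)=K+D\ln^+|w|-\ln|R(w)| .
\]
The maximum principle, applied to $R(w)$ inside the unit circle and to $R(w)/w^D$ outside it, gives $F\ge0$. By Jensen's formula, the mean of $\ln|R|$ over $|w|=\tau$ is at least $\max(D\ln\tau,\ln|R(0)|)\ge D\ln^+\tau$. So the mean of $F$ over each such circle is at most $K$. The disc $\Delta$ has area $\pi\delta^2$ and lies in the annulus $1-\delta<|w|<1+\delta$ of area $4\pi\delta$. Hence the mean of $F$ over $\Delta$ is at most $4K/\delta$.

On the other hand, $\ln|R|$ is harmonic in $\Delta$, so its mean over $\Delta$ equals $\ln|R(w_0)|\le K$. Thus the mean of $F$ over $\Delta$ is at least that of $D\ln^+|w|$. For $w=w_0(1+\zeta)$ with $|\zeta|<\delta$, concavity of the logarithm gives
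\[
\ln^+|w|\ge\ln\bigl(1+(\re\zeta)^+\bigr)\ge(\re\zeta)^+\ln2 .
\]
The mean of $(\re\zeta)^+$ over $|\zeta|<\delta$ is $2\delta/(3\pi)$. Consequently, $D\delta\ln4/(3\pi)\le4K/\delta$, which is the claim.
\end{proof}

\begin{theorem}\label{th:lower}
Let $\cG$ be a strongly connected simple digraph with $n\ge2$ vertices and at most $n+k$ arcs, where $k\ge1$. Put $\varepsilon=\sqrt{12\pi k4^k/n}$. If $\varepsilon<1$, then every point of the circle $|\lambda-1|=1$ is within distance $\varepsilon$ of $\spec\cG$. In all cases,
\begin{equation}\label{eq:lower}
\gamma_*(\cG)^2\ge2-\sqrt{8\varepsilon}.
\end{equation}
\end{theorem}
\begin{proof}
The polynomial $R$ of Lemma~\ref{lem:degree} is monic with integer coefficients, so $|R(0)|\ge1$. Its zeros have the form $1-\lambda$ with $\lambda\in\spec\cG$. Suppose that an open disc of radius $\delta\le1$ centered on the circle $|\lambda-1|=1$ contains no eigenvalue. Lemmas \ref{lem:degree} and~\ref{lem:disc} give $n\delta^2/4^k\le12\pi k$, that is, $\delta\le\varepsilon$. This proves the first assertion.

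For \eqref{eq:lower}, we may assume that $\varepsilon<1$ and that $\eta=1-\gamma_*(\cG)^2/2$ is positive. The convex function
\[
\psi(\lambda)=(\im\lambda)^2-2(1-\eta)\re\lambda
\]
is nonpositive on $\spec\cG$. The point $\lambda_0=\eta+j\sqrt{2\eta-\eta^2}$ lies on the circle, and $\psi(\lambda_0)=\eta^2$. The gradient of $\psi$ at $\lambda_0$ has squared length $4(2\eta-\eta^2)+4(1-\eta)^2=4$. For an eigenvalue $\lambda$ with $|\lambda-\lambda_0|\le\varepsilon$, convexity gives $0\ge\psi(\lambda)\ge\eta^2-2\varepsilon$. Hence $\gamma_*(\cG)^2=2-2\eta\ge2-\sqrt{8\varepsilon}$.
\end{proof}

In particular, if $k\le c\log_2n$ with fixed $c<1/2$, then $\varepsilon$ tends to zero and $\gamma_*(\cG)\ge\sqrt2-o(1)$.

\begin{corollary}\label{cor:main}
For every fixed $\gamma\in(0,\sqrt2)$, as $n\to\infty$,
\[
\bigl(\tfrac12-o(1)\bigr)\log_2n\le k(n,\gamma)<94\log_2n .
\]
The same bounds hold for the least $k$ such that some strongly connected simple digraph with $n$ vertices and $n+k$ arcs has a real Laplacian spectrum.
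\end{corollary}
\begin{proof}
The upper bounds follow from Theorem~\ref{th:upper}. If a strongly connected simple digraph with at most $n+k$ arcs, $k\ge1$, has $\gamma_*(\cG)\le\gamma$, then \eqref{eq:lower} yields
\[
k4^k\ge\frac{(2-\gamma^2)^4}{768\pi}\,n .
\]
This gives both lower bounds, since a real spectrum means that $\gamma_*(\cG)=0$.
\end{proof}

\begin{remark}
Strong connectivity cannot be dropped from Theorem~\ref{th:lower}: a directed path has $n-1$ arcs and a real spectrum.
\end{remark}

\begin{remark}
As in \cite{PC}, consensus is an asymptotic property here. Theorem~\ref{th:upper} rests on exact cancellation, and it asserts neither small transients nor robustness to changes in the weights. In fact, any $n$-cycle with $k\ge1$ added arcs contains at least $n/k-1$ consecutive agents that each observe a single neighbor. For $\gamma<\sqrt2$, the gain $|1-\omega^2+j\gamma\omega|^{-1}$ of each of them exceeds one at small $\omega>0$, so slow oscillations are amplified along this part of the cycle.
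\end{remark}

\section{Numerical Examples}
The figures in this section are evaluations of the formulas above. For $n=10^6$, the proof of Theorem~\ref{th:upper} takes $r=18$, $n_r=788107$ and $T=211893$. It adds $1664$ arcs, and the characteristic polynomial is
\[
\lambda(\lambda-1)^{998334}(\lambda-2)^{1665}.
\]
Table~\ref{tab} compares this construction with the ring digraphs of \cite{PC} and \cite{AC}.

\begin{table}[ht]
\caption{Number of arcs added to the directed $n$-cycle}
\label{tab}
\centering
\begin{tabular}{|l|c|c|c|}
\hline
 & \cite{PC} & \cite{AC} & Theorem~\ref{th:upper}\\ \hline
Damping & $\gamma>\sqrt{6/7}$ & $\gamma>0$ & $\gamma>0$\\ \hline
$n=2000$ & $1000$ & $1998$ & $724$\\
$n=10^4$ & $5000$ & $9998$ & $1006$\\
$n=10^6$ & $5\cdot10^5$ & $10^6-2$ & $1664$\\
$n=10^9$ & $5\cdot10^8$ & $10^9-2$ & $2604$\\ \hline
\end{tabular}
\end{table}

In the other direction, for $n=10^9$ and $k=5$, Theorem~\ref{th:lower} gives $\varepsilon<0.014$. No placement of five arcs can then yield consensus with $\gamma\le1.29$.

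\section{Conclusions}
Two results were obtained for second-order agents on unweighted digraphs:
\begin{itemize}
\item For $n>1024$, cyclic pursuit reaches consensus with any positive damping once fewer than $94\log_2n$ agents each observe one more, suitably chosen, agent.
\item On any strongly connected digraph, consensus with a fixed damping below $\sqrt2$ requires at least $n+(\frac12-o(1))\log_2n$ arcs.
\end{itemize}
In particular, the sparsest strongly connected digraphs with a real Laplacian spectrum have $n+\Theta(\log n)$ arcs.

The constants $\frac12$ and $94$ were not optimized. We do not know whether $k(n,\gamma)/\log_2n$ converges, or whether its asymptotic behavior depends on $\gamma\in(0,\sqrt2)$.

\end{document}
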